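\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{alg}{Mechanism}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\e}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bids}{\mathbf{b}}
\newcommand{\sizes}{\mathbf{s}}
\newcommand{\range}{\mathcal{R}}

\title{Deterministic Truthful Approximation Schemes for\\ Position Auctions with a Capacity Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a position auction with a capacity constraint, every ad has a size, and the ads that receive positions must fit together in a given capacity. For single-parameter agents, public sizes, and click-through rates (CTRs) that depend only on the position, Batziou, Birmpas, Chionas and Krysta gave a randomized, universally truthful mechanism that obtains a quarter of the optimal social welfare. Under the same assumptions, we give a \emph{deterministic} truthful mechanism that obtains a $1-\e$ fraction. Its allocation and payments are computed in time polynomial in the input length and $1/\e$. Exact optimization is NP-hard, so this settles the approximability of the problem by truthful mechanisms.

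We also consider the general matching problem, where each of the $n$ agents has an arbitrary private value for every position. Here we give a deterministic truthful mechanism that obtains a $1-\e$ fraction of the optimum in time $n^{O(1/\e)}$ times a polynomial. It stays truthful when the sizes are private too, provided that an ad is worthless if it receives less capacity than its size. Under the Exponential Time Hypothesis, the exponent is optimal up to a constant factor among maximal-in-range algorithms.
\end{abstract}

\section{Introduction}\label{sec:int}

Search engines sell the advertising positions of a result page by auction. In the model of Varian \cite{Varian} and Edelman et al.\ \cite{EOS}, an advertiser has a private value per click and a position has a known click-through rate (CTR). Welfare is then maximized by sorting the advertisers by value. This is no longer enough when ads consume different amounts of a limited resource, such as screen space or bandwidth. The platform then has to solve a knapsack problem and an assignment problem at once. The combination is NP-hard, so the VCG mechanism is not computationally efficient unless $\mathrm{P}=\mathrm{NP}$.

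Batziou, Birmpas, Chionas and Krysta \cite{BBCK} recently studied truthful mechanisms for this setting. Their main theorem gives a universally truthful $4$-approximation, which randomizes between a monotone local search and the best single ad. They leave three questions open: whether randomization can be avoided, whether a monotone approximation scheme exists, and whether a truthful constant approximation is possible when CTRs depend on the ad as well as on the position. All three are instances of the following question:

\begin{quote}
\emph{Under a capacity constraint, can a deterministic, truthful, polynomial-time mechanism come arbitrarily close to the optimal social welfare?}
\end{quote}

We show that it can, and we answer the three questions affirmatively.

\subsection{Contributions}\label{sec:con}

Our main result, Theorem~\ref{thm:main}, is a deterministic truthful fully polynomial-time approximation scheme (FPTAS) in exactly the position auctions model of \cite{BBCK}. It raises the guaranteed fraction of the optimum from $1/4$ in expectation to $1-\e$ on every run. We proceed as follows.

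\begin{itemize}
\item Section~\ref{sec:warm} examines maximal-in-range algorithms, the standard way of combining VCG payments with approximation. Already for position auctions, they cannot give an FPTAS unless $\mathrm{P}=\mathrm{NP}$. Under the Exponential Time Hypothesis (ETH), the exponent of their running time cannot be $o(1/\e)$.

\item Section~\ref{sec:alg} matches this bound for the general matching problem. We give a deterministic truthful polynomial-time approximation scheme (PTAS) with exponent $O(1/\e)$ (Theorem~\ref{thm:ptas}). An agent may have an arbitrary private value for each position, which covers ad-dependent CTRs. Her size may be private as well, as long as she has no value for receiving less capacity than she needs.

\item Section~\ref{sec:mech} gives the FPTAS for single-parameter agents and public sizes. We describe a pre-processing of the bids and the CTRs after which \emph{every} sufficiently accurate deterministic algorithm is monotone (Theorem~\ref{thm:mono}). The required accuracy is inverse polynomial in $1/\e$ and the number of positions, so a standard dynamic program achieves it for position auctions. With ad-dependent CTRs, we obtain a truthful FPTAS for a fixed number of ad types with non-increasing CTRs, or for logarithmically many positions. For arbitrary ad-dependent CTRs, we show that a deterministic truthful FPTAS exists if and only if a deterministic FPTAS exists when incentives are ignored (Corollary~\ref{cor:ctr}).
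\end{itemize}

\subsection{Related work}\label{sec:rew}

\paragraph{Sponsored Search Auctions.}
Cavallo et al.\ \cite{Cavallo} study ads of different sizes and allocate them by a local search heuristic. Aggarwal et al.\ \cite{Aggarwal} give a truthful constant approximation for rich ads. Their underlying problem is multiple-choice knapsack, so agents compete for space but not for positions. Colini-Baldeschi et al.\ \cite{AdTypes} introduce ad types, each with its own sequence of CTRs. For the model considered here, the $4$-approximation of \cite{BBCK} is the best earlier guarantee of a universally truthful polynomial-time mechanism that we know of. The same paper gives a non-monotone $6$-approximation for the general matching problem. That problem is a special case of budgeted matching, which without incentives has a PTAS \cite{Berger} and an efficient PTAS \cite{DKS}. What is new in Theorem~\ref{thm:ptas} is therefore the truthfulness.

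\paragraph{Knapsack and Multi-Unit Auctions.}
Briest et al.\ \cite{BKV} give a monotone FPTAS for knapsack, with a technique for agents who either win or lose. The closest work to Section~\ref{sec:mech} is that of Babaioff, Dobzinski and Ron \cite{BDR}, who give a deterministic truthful FPTAS for multi-unit auctions with single-crossing bidders. They round marginal values and solve the rounded instance exactly. To protect the highest bidders when the rounding scale changes, they reward them for each step of their allocation. Our perturbation of the CTRs is a version of that reward. Their theorem concerns identical items and has no matching constraint. Our argument also differs in that it needs neither an exact solver nor a particular tie-breaking rule.

Dobzinski and Nisan \cite{DN} give a maximal-in-range PTAS for multi-unit auctions with explicitly listed bids, and rule out a maximal-in-range FPTAS. Krysta et al.\ \cite{KTV} extend the PTAS to a constant number of goods. From \cite{DN} we take the plan of treating a few agents exactly and the others coarsely, as well as the pattern of our lower bound. Their dynamic program does not handle a matching constraint, so we use nested quotas, which a flow can enforce. The analysis of these quotas adapts linear grouping \cite{FL}, and their enumeration is in the spirit of Chekuri and Khanna \cite{CK}.

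\paragraph{Reductions from Mechanisms to Algorithms.}
Dughmi and Roughgarden \cite{DR} turn an FPTAS for a packing problem into one that is truthful in expectation. Grandoni et al.\ \cite{GKLV} treat budgeted matchings, with truthfulness that holds with high probability and with a small violation of the budget. Huang et al.\ \cite{HWZ} give a reduction for symmetric single-parameter problems, which ours is not, since the sizes differ. Geometric rounding of bids is familiar from truthful scheduling \cite{AAS}. The idea of discretizing bids, and then adding a little strict monotonicity to absorb small errors, appears in the Bayesian reduction of Hartline and Lucier \cite{HL}.

\section{Preliminaries}\label{sec:prelim}

There are agents $N=\{1,\dots,n\}$, with $n\ge2$, positions $K=\{1,\dots,k\}$, and a capacity $W>0$. Agent $i$ has a size $s_i>0$ and a value $v_{ij}\ge0$ for each position $j$. For $S\subseteq N$ we write $s(S)=\sum_{i\in S}s_i$. A matching $M\subseteq N\times K$ is \emph{feasible} if its agents have total size at most $W$. Its social welfare is $v(M)=\sum_{(i,j)\in M}v_{ij}$, and $\OPT$ is the largest welfare of a feasible matching. We distinguish three settings.

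\begin{itemize}
\item \emph{Position auctions.} Here $v_{ij}=v_i a_j$. The CTRs $a_1>\dots>a_k>0$ and the sizes are public, and $v_i\ge0$ is private. Maximizing welfare is NP-hard \cite[Proposition~1]{BBCK}.
\item \emph{Ad-dependent CTRs.} Here $v_{ij}=v_i a_{ij}$. The CTRs $a_{ij}\ge0$ and the sizes are public, and $v_i\ge0$ is private.
\item \emph{General matching.} The values $v_{i1},\dots,v_{ik}$ and the size $s_i$ are all private. A matched agent receives as much capacity as she reported, and her value is $0$ if this is less than her true size. Public sizes correspond to fixing the size reports.
\end{itemize}

The utility of an agent is her value minus her payment. Running times refer to rational inputs in binary, and $|I|$ denotes the input length. By decreasing $\e$ if necessary, we assume that $1/\e$ is an integer and at least $2$. An approximation scheme returns a feasible matching of welfare at least $(1-\e)\OPT$. It is a PTAS if it runs in polynomial time for each fixed $\e$, and an FPTAS if it runs in time polynomial in $|I|$ and $1/\e$. For a mechanism, the running time includes the payments.

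\begin{definition}[Truthful Mechanism]
A deterministic mechanism is truthful if, whatever the others report, each agent maximizes her utility by reporting her private information correctly. It is individually rational if this utility is never negative.
\end{definition}

In the first two settings, agent $i$ submits one bid $b_i\ge0$. Let $q_i(\bids)$ be the CTR she receives at the bid profile $\bids$, with $q_i(\bids)=0$ if she is unmatched.

\begin{definition}[Monotone Allocation Rule]
An allocation rule is monotone if $q_i(b_i,\bids_{-i})$ is non-decreasing in $b_i$ for all $i$ and $\bids_{-i}$.
\end{definition}

Myerson's lemma \cite{Myerson} states that a monotone rule is truthful and individually rational when combined with the payments
\begin{equation}\label{eq:myerson}
p_i(\bids)=b_i\,q_i(\bids)-\int_0^{b_i}q_i(z,\bids_{-i})\,dz .
\end{equation}

\begin{definition}[Maximal-in-Range Algorithm]
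Let the sizes be public. An algorithm is maximal-in-range if its output always maximizes the reported welfare over a set of feasible matchings, called its range, that depends only on the public data and on $\e$.
\end{definition}

\section{Warm Up: Limitations of Maximal-in-Range Algorithms}\label{sec:warm}

Every maximal-in-range algorithm becomes truthful with VCG payments, so we first ask how far such algorithms can go. In the $d$-SUM problem, we are given positive integers $z_1,\dots,z_n,Z$ and ask whether some $d$ distinct indices have $z$-values that sum to $Z$. When $d$ is part of the input, this is the NP-hard cardinality version of Subset Sum. It is W[1]-hard with parameter $d$ \cite{DF}. Under ETH, it cannot be solved in time $n^{o(d)}$, even for $d<n^{0.99}$ and numbers of $O(d\log n)$ bits \cite{PW}.

\begin{proposition}\label{prp:mir}
A maximal-in-range approximation scheme for position auctions with a capacity constraint cannot run
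\begin{enumerate}[label=(\alph*),nosep]
\item in time polynomial in $|I|$ and $1/\e$, unless $\mathrm{P}=\mathrm{NP}$;
\item in time $f(1/\e)\cdot|I|^{O(1)}$ for a computable $f$, unless $\mathrm{FPT}=\mathrm{W}[1]$;
\item in time $|I|^{o(1/\e)}$, unless ETH fails.
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to decide $d$-SUM by one run of the scheme, with $\e=1/(2d)$, on an instance of polynomial length. Let $C=1+Z+\sum_i z_i$, and set
\[
s_i=C+z_i,\qquad W=dC+Z,\qquad k=d,\qquad a_j=1+\frac{d-j}{2dW}.
\]
All CTRs lie between $1$ and $1+\frac1{2W}$. Fewer than $d$ agents have total size less than $dC$. Hence a set of at most $d$ agents has size exactly $W$ if and only if it solves the $d$-SUM instance. We run the scheme on the bids $b_i=s_i$.

If there is no solution, then every feasible matching has size at most $W-1$. Its welfare is at most $(1+\frac1{2W})(W-1)<W$.

Now let $S$ be a solution, and consider first the bids that are $1$ on $S$ and $0$ elsewhere. The optimum is at least $d$, so the output has welfare at least $d-\frac12$. A matching that misses an agent of $S$ has welfare at most $(1+\frac1{2W})(d-1)<d-\frac12$. Thus the range contains a matching of all the agents of $S$. At the bids $b_i=s_i$ this matching has welfare at least $W$, and so does the output. Comparing the welfare of the output with $W$ therefore decides the instance.
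\end{proof}

The next section attains the exponent $O(1/\e)$ in the most general of our settings. The FPTAS of Section~\ref{sec:mech} uses a different approach.

\section{Matching with a Capacity Constraint: A Truthful PTAS}\label{sec:alg}

We replace the capacity constraint by a family of stricter constraints, each of which a flow can enforce. In each of them, a few agents are charged their exact sizes. For the other agents, we only limit how many may exceed each of a geometric sequence of size thresholds.

Let $t=\min\{1/\e,\,n+1\}$ and $\kappa=1/(3t)$. Let $\theta_\ell=(1+\kappa)^{-\ell}$, and let $L$ be the least integer with $n\theta_L\le\kappa$. Then $L=O(t\log n)$. Define
\[
U=\{0\}\cup\bigl\{\lfloor(1+\kappa)^h\rfloor : h=0,1,\dots,L\bigr\}.
\]
For every integer $c\in[0,n]$, the least element of $U$ that is at least $c$ is at most $(1+\kappa)c$. Indeed, for $c\ge1$ take the least $h\ge0$ with $(1+\kappa)^h\ge c$. Then $h\le L$ and $c\le\lfloor(1+\kappa)^h\rfloor\le(1+\kappa)c$.

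\begin{definition}\label{def:range}
Given sizes $\sizes$, a \emph{template} is a pair $(B,u)$. Here $B\subseteq N$ satisfies $|B|\le t-1$ and $s(B)\le W$, and the quotas $0=u_0\le u_1\le\dots\le u_L$ are elements of $U$ with
\begin{equation}\label{eq:quota}
\sum_{\ell=1}^L u_\ell\,(\theta_{\ell-1}-\theta_\ell)\le1-\kappa .
\end{equation}
Write $R=W-s(B)$ and $N_\ell=\{i\in N\setminus B: s_i>\theta_\ell R\}$, so that $N_0\subseteq\dots\subseteq N_L$. A matching \emph{obeys} the template if it contains at most $u_\ell$ agents of $N_\ell$ for each $\ell=0,\dots,L$. The range $\range(\sizes)$ consists of all matchings that obey some template.
\end{definition}

\begin{alg}\label{alg:ptas}
Take reported values $b_{ij}$ and reported sizes $\sizes$, and write $b(M)=\sum_{(i,j)\in M}b_{ij}$.
\begin{enumerate}
\item For every template, find a matching that maximizes $b(\cdot)$ among those that obey it. Let $M$ be the best of these matchings, with ties broken by a fixed rule.
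\item For every agent $i$, let $H_i$ be the maximum of $b(\cdot)$ over the matchings in $\range(\sizes)$ that leave $i$ unmatched. Let $M_{-i}$ be $M$ without the pair of agent $i$, if she has one.
\end{enumerate}
\textbf{Output}: The matching $M$ and the payments $p_i=H_i-b(M_{-i})$.
\end{alg}

\subsection{Truthfulness and Approximation Guarantees}

We first show that the range respects the capacity, and that it can only grow when sizes shrink. The second property is what allows the sizes to be private.

\begin{lemma}\label{lem:range}
Let $M\in\range(\sizes)$.
\begin{enumerate}[label=(\alph*),nosep]
\item $M$ is feasible for the sizes $\sizes$.
\item If $M'\subseteq M$, and $s'_i\le s_i$ for every agent $i$ of $M'$, then $M'\in\range(\sizes')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M$ obey $(B,u)$.

(a) Consider an agent $i\notin B$ of $M$. Since $u_0=0$, she is not in $N_0$. We claim that
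\[
s_i\le\theta_LR+R\sum_{\ell=1}^L(\theta_{\ell-1}-\theta_\ell)\,\mathbf 1[i\in N_\ell].
\]
If $i\notin N_L$, this holds by the definition of $N_L$. Otherwise, let $\ell\ge1$ be the least index with $i\in N_\ell$. The right-hand side telescopes to $\theta_{\ell-1}R$, which is at least $s_i$ because $i\notin N_{\ell-1}$. Summing over these agents and using \eqref{eq:quota}, their total size is at most $n\theta_LR+(1-\kappa)R\le R$. The other agents of $M$ have total size at most $s(B)=W-R$.

(b) Let $B'$ be the set of agents of $B$ that are matched in $M'$. Then $(B',u)$ is a template for $\sizes'$, and $R'=W-s'(B')\ge R$. Suppose that an agent $i$ of $M'$ counts towards its $\ell$-th quota. Then $i\notin B$ and $s_i\ge s'_i>\theta_\ell R'\ge\theta_\ell R$, so $i\in N_\ell$. There are at most $u_\ell$ such agents, and hence $M'$ obeys $(B',u)$.
\end{proof}

The next lemma gives the approximation guarantee. It does not refer to the values.

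\begin{lemma}[Covering]\label{lem:cover}
The agents of any feasible matching $M^*$ can be partitioned into sets $D_1,\dots,D_t$, possibly empty, so that for each $r$, deleting the agents of $D_r$ from $M^*$ gives a matching in $\range(\sizes)$.
\end{lemma}

\begin{proof}
List the agents of $M^*$ by non-increasing size. Cut the list into consecutive blocks of $t$ agents, where the last block may be shorter. Let $D_r$ contain the $r$-th agent of every block that has at least $r$ agents.

Fix $r$. Every block has at most $t-1$ agents outside $D_r$. Let $B$ be the set of these agents in the first block, and let $T$ be the set of these agents in all later blocks. Define $R$ and the sets $N_\ell$ from $B$ as in Definition~\ref{def:range}. If $T$ is empty, the template $(B,0)$ suffices. So assume that $T\neq\emptyset$, and thus $R>0$.

Each block after the first comes right after a full block. The member of $D_r$ in that full block is at least as large as every agent that follows it. Therefore $s(T)\le(t-1)\,s(D_r)$. As $M^*$ is feasible, $R\ge s(T)+s(D_r)\ge\frac{t}{t-1}s(T)$, that is,
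\begin{equation}\label{eq:slack}
s(T)\le(1-3\kappa)R .
\end{equation}

Let $u_\ell$ be the least element of $U$ that is at least $|T\cap N_\ell|$. These quotas are non-decreasing, they satisfy $u_\ell\le(1+\kappa)|T\cap N_\ell|$, and $u_0=0$ by \eqref{eq:slack}. It remains to check \eqref{eq:quota}. For $i\in T\cap N_L$, let $\ell(i)\ge1$ be the least index with $i\in N_{\ell(i)}$. Then $\theta_{\ell(i)-1}=(1+\kappa)\theta_{\ell(i)}<(1+\kappa)s_i/R$. Exchanging the order of summation gives
\begin{align*}
\sum_{\ell=1}^Lu_\ell(\theta_{\ell-1}-\theta_\ell)
&\le(1+\kappa)\sum_{i\in T\cap N_L}(\theta_{\ell(i)-1}-\theta_L)
\le(1+\kappa)^2\,\frac{s(T)}{R}\\
&\le(1+\kappa)^2(1-3\kappa)=1-\kappa-5\kappa^2-3\kappa^3\le1-\kappa .
\end{align*}
So $(B,u)$ is a template, and the restriction of $M^*$ to $B\cup T$ obeys it.
\end{proof}

\begin{lemma}\label{lem:flow}
Mechanism~\ref{alg:ptas} runs in time $n^{O(1/\e)}\cdot|I|^{O(1)}$.
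\end{lemma}

\begin{proof}
There are $n^{O(t)}$ choices of $B$. The sequence $u_1,\dots,u_L$ is non-decreasing over at most $L+2$ symbols, so there are at most $\binom{2L+1}{L}\le2^{2L+1}=n^{O(t)}$ choices of $u$.

For a fixed template, build a network with a source, a sink, nodes $y_0,\dots,y_L$, and a node for each agent and each position. Add a path from the source through $y_L,y_{L-1},\dots,y_0$, in which the arc entering $y_\ell$ has capacity $u_\ell$. An agent $i\in N_L$ receives a unit-capacity arc from $y_\ell$, where $\ell$ is the least index with $i\in N_\ell$. Every other agent receives a unit-capacity arc from the source. Finally, add a unit-capacity arc of profit $b_{ij}$ from each agent $i$ to each position $j$, and a unit-capacity arc from each position to the sink. All other profits are zero.

In an integral flow, the amount entering $y_\ell$ is the number of matched agents of $N_\ell$. Integral flows thus correspond exactly to the matchings that obey the template. One of maximum profit is found in polynomial time by a minimum-cost flow algorithm. To compute $H_i$, we repeat the computation without the node of agent $i$.
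\end{proof}

\begin{theorem}\label{thm:ptas}
In the general matching setting, Mechanism~\ref{alg:ptas} is deterministic, truthful and individually rational, and its payments are non-negative. It returns a feasible matching of welfare at least $(1-\e)\OPT$ in time $n^{O(1/\e)}\cdot|I|^{O(1)}$.
\end{theorem}

\begin{proof}
Feasibility and the running time are Lemmas~\ref{lem:range}(a) and~\ref{lem:flow}. Let $M^*$ be optimal. If $t=n+1$, we may take $B$ to be the set of agents of $M^*$ and $u=0$, so $M^*$ itself is in the range. Otherwise $t=1/\e$. One of the sets $D_r$ of Lemma~\ref{lem:cover} contributes at most $\OPT/t$ to $v(M^*)$, so the range contains a matching of welfare at least $(1-\e)\OPT$.

For the incentives, fix an agent $i$ with true size $s_i$, and fix the reports of the others. By Lemma~\ref{lem:range}(b), the set of matchings in the range that leave $i$ unmatched is the same for every size she may report. Hence $H_i$ does not depend on her report. The same lemma shows that $M_{-i}$ belongs to this set, so $p_i\ge0$.

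Let $w(\cdot)$ be the welfare computed with the true values of $i$ and the reported values of the others. If $i$ reports truthfully, her utility is
\[
\max\{w(X):X\in\range(s_i,\sizes_{-i})\}-H_i .
\]
This is non-negative, since $H_i$ is a maximum of $w$ over a subset of the same range. Suppose that she reports any values and a size $\tilde s_i\ge s_i$. Her utility is then $w(X)-H_i$ for some $X\in\range(\tilde s_i,\sizes_{-i})$. By Lemma~\ref{lem:range}(b), $X\in\range(s_i,\sizes_{-i})$, so she does not gain. If she reports a size below $s_i$, her value is $0$ and her payment is non-negative, so again she does not gain.
\end{proof}

In particular, setting $b_{ij}=b_ia_{ij}$ gives a deterministic truthful PTAS for arbitrary ad-dependent CTRs. With public sizes, Mechanism~\ref{alg:ptas} is maximal-in-range, so its exponent meets the bound of Proposition~\ref{prp:mir}(c).

\section{From a PTAS to an FPTAS for Position Auctions}\label{sec:mech}

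From now on, agents are single-parameter and sizes are public. We discard the agents with $s_i>W$. If incentives are ignored, position auctions have an FPTAS by the usual scaling of profits \cite{IK}. We claim no novelty for it, and include it to keep the paper self-contained.

\begin{alg}\label{alg:dp}
Take a position auction and an accuracy $\delta\in(0,1)$. Number the agents so that $v_1\ge\dots\ge v_n$, breaking ties by a fixed rule. If $v_1=0$, return the empty matching. Call a matching \emph{sorted} if it assigns its agents to positions $1,2,\dots$ in this order.
\begin{enumerate}
\item Let $\lambda=\delta v_1a_1/k$, and define the rounded values $w_{ij}=\lfloor v_ia_j/\lambda\rfloor$.
\item Find a feasible sorted matching of maximum rounded value.
\end{enumerate}
\textbf{Output}: The matching found in step 2.
\end{alg}

\begin{lemma}\label{lem:dp}
Mechanism~\ref{alg:dp} obtains welfare at least $(1-\delta)\OPT$, and can be implemented with $O(n\log n+nk^3/\delta)$ arithmetic operations.
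\end{lemma}

\begin{proof}
By the rearrangement inequality, some optimal matching is sorted. Rounding costs it at most $k\lambda=\delta v_1a_1\le\delta\cdot\OPT$, which gives the guarantee.

Let $\Phi(i,j,z)$ be the least size of a sorted matching that has exactly $j$ agents, all among the first $i$, and rounded value $z$. It is $\infty$ if there is no such matching, and $\Phi(0,0,0)=0$. If agent $i$ is used, she occupies position $j$. Hence, for $i,j\ge1$,
\[
\Phi(i,j,z)=\min\{\Phi(i-1,j,z),\ s_i+\Phi(i-1,j-1,z-w_{ij})\}.
\]
As $w_{ij}\le k/\delta$, only $z\le k^2/\delta$ is needed. We take the largest $z$ with $\Phi(n,j,z)\le W$ for some $j$, and trace back the matching.
\end{proof}

\begin{proposition}\label{prp:nonmon}
Mechanism~\ref{alg:dp}, applied directly to the bids, violates monotonicity.
\end{proposition}

\begin{proof}
Let $W=10$, $\delta=0.03$ and $(a_1,a_2,a_3)=(1,\frac12,\frac14)$. Agents $1,\dots,5$ have the bid-size pairs $(100,8)$, $(20,1)$, $(16,1)$, $(80.5,5)$ and $(67,5)$. The maximal feasible sets are $\{1,2,3\}$, $\{4,5\}$, $\{2,3,4\}$ and $\{2,3,5\}$, and passing to a subset never increases the rounded value. Here $\lambda=1$, and the four sets have rounded values $114$, $113$, $94$ and $81$. So agent $1$ wins. If she bids $100.1$, then $\lambda=1.001$ and the rounded values become $112$, $113$, $92$ and $78$. So she loses.
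\end{proof}

\subsection{A Monotone Mechanism}\label{sec:monmech}

\paragraph{Roadmap.}
Suppose that an agent raises her bid by $\Delta b$, and her CTR drops by $\Delta a$ as a result. Comparing the two outputs shows that the algorithm lost at least $\Delta b\cdot\Delta a$ in welfare over the two runs. An algorithm whose error is always below half of this product must therefore be monotone. The difficulty is that the product can be arbitrarily small, as in Proposition~\ref{prp:nonmon}, where $\Delta b$ is small.

We bound the product from below in three steps. We round the bids to a geometric grid, we move distinct CTRs apart, and we ignore bids far below the largest one. The last step brings a new error, because an agent who raises her bid may cause others to be ignored. But she can do so only if her new bid is the largest, and then $\Delta b$ is large enough to cover that error too.

\paragraph{Preliminaries.}
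We work with ad-dependent CTRs, which include position auctions. Discard the agents whose CTRs are all zero. For every other agent $i$, divide her CTRs by $\max_ja_{ij}$, and multiply her value and her bid by the same public number. This changes no $v_{ij}$, and now $\max_ja_{ij}=1$. Set
\begin{equation}\label{eq:param}
\gamma=\frac{\e}{2},\qquad
\eta=\frac{\e}{4k^2},\qquad
\tau=\frac{\gamma\eta}{8k},\qquad
\delta=\frac{\gamma\eta\tau}{16k}=\frac{\e^4}{8192\,k^6}.
\end{equation}
Let $\rho_{ij}$ be the number of distinct positive numbers among $a_{i1},\dots,a_{ik}$ that are at most $a_{ij}$. The \emph{perturbed CTRs} are
\[
\hat a_{ij}=a_{ij}+\eta\,\rho_{ij}.
\]
We regard an unmatched agent as being in position $0$, with $a_{i0}=\hat a_{i0}=0$. For all $j,j'\in K\cup\{0\}$,
\begin{equation}\label{eq:sep}
a_{ij}\le\hat a_{ij}\le a_{ij}+\eta k\le2,
\qquad\text{and}\qquad
a_{ij}>a_{ij'}\ \Longrightarrow\ \hat a_{ij}\ge\hat a_{ij'}+\eta .
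\end{equation}

The mechanism below calls a \emph{solver}. This is any deterministic algorithm that returns a feasible matching of at least $1-\delta$ times the optimal value on every instance passed to it in step~3. The solver sees only that instance, and it need not be monotone.

\begin{alg}\label{alg:mono}
Take a bid profile $\bids$. If all bids are zero, return the empty matching. Otherwise:
\begin{enumerate}
\item Round each positive bid $b_i$ down to an integer power $\beta_i$ of $1+\gamma$. Set $\beta_i=0$ if $b_i=0$.
\item Let $\mu=\max_i\beta_i$. Call the agents of $A=\{i:\beta_i\ge\tau\mu\}$ \emph{active}.
\item Run the solver on the active agents, with values $(\beta_i/\mu)\,\hat a_{ij}$ and with the original sizes and capacity.
\end{enumerate}
\textbf{Output}: The matching $M$ returned by the solver, and the payments \eqref{eq:myerson}, computed with the unperturbed CTRs.
\end{alg}

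For a matching $X$, let $F(X)=\sum_{(i,j)\in X}\beta_i\hat a_{ij}$. By \eqref{eq:sep}, $F(X)\le2k\mu$. The guarantee of the solver therefore gives
\begin{equation}\label{eq:solver}
F(M)\ge F(X)-2k\delta\mu\qquad\text{for every feasible matching $X$ of active agents.}
\end{equation}

\begin{theorem}\label{thm:mono}
For every choice of solver, Mechanism~\ref{alg:mono} is monotone.
\end{theorem}

\begin{proof}
Let agent $i$ raise her bid from $b_i$ to $b'_i$ while the other bids stay fixed. Primes refer to the second run. Let $j$ and $j'$ be her positions in $M$ and $M'$, and suppose for contradiction that $a_{ij'}<a_{ij}$.

Agent $i$ is matched in $M$, so $i\in A$ and $\beta_i>0$. The matching depends only on the rounded bids, so $\beta'_i\ne\beta_i$. Thus $\beta'_i\ge(1+\gamma)\beta_i$, which gives $\beta'_i-\beta_i\ge\gamma\beta'_i/2$. With \eqref{eq:sep} we obtain
\begin{equation}\label{eq:gain}
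(\beta'_i-\beta_i)(\hat a_{ij}-\hat a_{ij'})\ge\tfrac12\gamma\eta\,\beta'_i .
\end{equation}

Since $\mu'=\max\{\mu,\beta'_i\}$ and $\beta'_i\ge\tau\mu$, we have $i\in A'$. Every other agent keeps her rounded bid and faces a threshold that is at least as high as before. So $A'\subseteq A$. In particular, $M'$ uses only agents of $A$, and \eqref{eq:solver} for the first run gives
\[
F(M)\ge F(M')-2k\delta\mu'.
\]
Let $\Lambda$ be the contribution of the agents of $A\setminus A'$ to $F'(M)$. Deleting these agents from $M$ leaves a feasible matching of agents of $A'$. So \eqref{eq:solver} for the second run gives
\[
F'(M')\ge F'(M)-\Lambda-2k\delta\mu'.
\]
Only the rounded bid of agent $i$ differs between $F$ and $F'$. Hence $F'(M)-F(M)=(\beta'_i-\beta_i)\hat a_{ij}$ and $F'(M')-F(M')=(\beta'_i-\beta_i)\hat a_{ij'}$. Adding the two inequalities, and using \eqref{eq:gain} and \eqref{eq:param}, we get
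\begin{equation}\label{eq:key}
\tfrac12\gamma\eta\,\beta'_i\le\Lambda+4k\delta\mu'=\Lambda+\tfrac14\gamma\eta\tau\mu' .
\end{equation}

\emph{Case 1: $\mu'=\mu$.} Then $A'=A$ and $\Lambda=0$. Inequality \eqref{eq:key} gives $\beta'_i\le\tau\mu'/2$, which contradicts $i\in A'$.

\emph{Case 2: $\mu'>\mu$.} Then $\beta'_i=\mu'$. At most $k$ agents contribute to $\Lambda$. Each has a rounded bid below $\tau\mu'$ and a perturbed CTR of at most $2$. So $\Lambda\le2k\tau\mu'=\frac14\gamma\eta\mu'$. Dividing \eqref{eq:key} by $\gamma\eta\mu'$ gives $\frac12\le\frac14+\frac\tau4$, which contradicts $\tau<1$.
\end{proof}

\subsection{A Deterministic Truthful FPTAS}\label{sec:fptas}

It remains to bound the welfare lost in the pre-processing and to compute the payments.

\begin{lemma}\label{lem:apx}
Under truthful bids, Mechanism~\ref{alg:mono} obtains welfare at least $(1-\e)\OPT$.
\end{lemma}

\begin{proof}
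We may assume that some value is positive. Every agent fits alone and has a position of CTR $1$, so $\OPT\ge\mu$. Let $M^*$ be optimal, and let $X$ be its restriction to the active agents. We have $\beta_i\ge v_i/(1+\gamma)$ for all $i$. Also, $M^*$ has at most $k$ inactive agents, each with $\beta_ia_{ij}<\tau\mu$. Therefore
\[
F(X)\ge\sum_{(i,j)\in X}\beta_ia_{ij}\ge\frac{\OPT}{1+\gamma}-k\tau\mu .
\]
By \eqref{eq:sep} and $\beta_i\le v_i$, we have $v(M)\ge F(M)-k^2\eta\mu$. Combining these bounds with \eqref{eq:solver},
\[
v(M)\ge\bigl(1-\gamma-k^2\eta-k\tau-2k\delta\bigr)\OPT .
\]
Here $\gamma=\e/2$ and $k^2\eta=\e/4$, and each of $k\tau$ and $2k\delta$ is at most $\e/64$.
\end{proof}

\begin{lemma}\label{lem:pay}
The allocation and the exact payments of Mechanism~\ref{alg:mono} can be computed with $O\bigl(\frac k\e\log\frac k\e\bigr)$ calls to the solver. The lengths of these calls, and the remaining work, are polynomial in $|I|$ and $1/\e$.
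\end{lemma}

\begin{proof}
By monotonicity, unmatched agents pay $0$. Fix one of the at most $k$ matched agents $i$. Write $q(z)=q_i(z,\bids_{-i})$ and $\nu=\max_{h\ne i}\beta_h$. Let $G$ be the set of integer powers of $1+\gamma$. The function $q$ is constant on $[g,(1+\gamma)g)$ for each $g\in G$.

If the rounded bid of agent $i$ is below $\tau\nu$, she is inactive and $q$ is zero. If it is above $\nu/\tau$, she is the only active agent. The solver then receives the values $\hat a_{ij}$ regardless of her bid, so $q$ is constant on all such bids.

If $\nu=0$, it follows that $q$ is constant on $(0,\infty)$, and $p_i=0$. Otherwise, $q$ can jump only at the points of $G_i=G\cap[\tau\nu,(1+\gamma)\nu/\tau]$, and \eqref{eq:myerson} becomes
\[
p_i=\sum_{g\in G_i,\ g\le b_i}g\cdot\Bigl(q(g)-q\bigl(g/(1+\gamma)\bigr)\Bigr).
\]
The sum has $O(\gamma^{-1}\log\tau^{-1})=O(\frac1\e\log\frac k\e)$ terms, and each value of $q$ takes one call.

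Finally, all powers of $1+\gamma$ that occur have exponents of absolute value $O((|I|+\log\frac k\e)/\e)$. They are thus rationals of polynomial length, and are computed in polynomial time.
\end{proof}

\begin{theorem}\label{thm:main}
For position auctions with a capacity constraint, with single-parameter agents and public sizes and CTRs, there is a deterministic, truthful and individually rational mechanism that returns a feasible matching of welfare at least $(1-\e)\OPT$. Its allocation and payments are computed in time polynomial in $|I|$ and $1/\e$.
\end{theorem}

\begin{proof}
In a position auction, the perturbed CTRs are $\hat a_j=a_j+\eta(k+1-j)$. They are the same for all agents and strictly decreasing. Every instance in step~3 of Mechanism~\ref{alg:mono} is therefore again a position auction, and by Lemma~\ref{lem:dp} we may use Mechanism~\ref{alg:dp} as the solver. Theorem~\ref{thm:mono} and Myerson's lemma give truthfulness and individual rationality. Lemma~\ref{lem:apx} gives the welfare guarantee. By \eqref{eq:param}, a call to the solver takes $O(n\log n+nk^9/\e^4)$ arithmetic operations on numbers of polynomial length. Lemma~\ref{lem:pay} then bounds the total time.
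\end{proof}

\subsection{Ad-Dependent CTRs}\label{sec:ctr}

The proof of Theorem~\ref{thm:main} uses the form of the CTRs only to obtain a solver, so other solvers give further mechanisms. We say that there are $m$ \emph{ad types} if there are $m$ non-increasing vectors such that each row $(a_{i1},\dots,a_{ik})$ is a positive multiple of one of them.

\begin{corollary}\label{cor:ctr}
Consider single-parameter agents with public sizes and ad-dependent CTRs.
\begin{enumerate}[label=(\alph*)]
\item A deterministic truthful FPTAS exists if and only if the algorithmic problem of matching with a capacity constraint has a deterministic FPTAS.
\item There is a deterministic truthful approximation scheme with running time $2^k\cdot(|I|/\e)^{O(1)}$.
\item With $m$ ad types, there is one with running time $(n+1)^m\cdot(|I|/\e)^{O(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:mono} and Lemmas~\ref{lem:apx} and~\ref{lem:pay}, each mechanism only requires a solver with the corresponding running time.

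(a) A deterministic FPTAS is such a solver. Conversely, a truthful FPTAS approximates an arbitrary instance $(v_{ij})$ if we set $a_{ij}=v_{ij}$ and let every bid be $1$.

For (b) and (c), let $P$ be the largest value of a pair in the solver's instance. Round all values down to multiples of $\delta P/k$. As in Lemma~\ref{lem:dp}, any matching loses at most a $\delta$ fraction of the optimum, and its rounded value is an integer $z\le k^2/\delta$ in these units.

(b) For each $i$, each $J\subseteq K$ and each $z$, compute the least size of a matching that uses only the first $i$ agents, occupies exactly the positions of $J$, and has rounded value $z$. Agent $i$ is either unmatched or in a position of $J$, which gives a recurrence with at most $k+1$ terms.

(c) After normalization, agents of the same type have equal rows. Their perturbed rows are then equal and non-increasing as well. Sort the agents of each type by non-increasing $\beta_i$. By the rearrangement inequality, applied within each type, some optimal matching is \emph{ordered}: the matched agents of each type appear along the positions in their sorted order.

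For each $(j,i_1,\dots,i_m,z)$, compute the least size of an ordered matching of rounded value $z$ that uses only positions $1,\dots,j$ and, for each type $c$, only its first $i_c$ agents. If position $j$ is occupied by an agent of type $c$, she is the last matched agent of that type. So position $j$ is empty, or for some $c$ the $i_c$-th agent of type $c$ is unmatched, or for some $c$ she occupies position $j$. This gives a recurrence with at most $2m+1$ terms over $O((n+1)^mk^3/\delta)$ states.
\end{proof}

\paragraph{Comparing the two schemes.}
Neither of Theorems~\ref{thm:ptas} and~\ref{thm:main} implies the other. Mechanism~\ref{alg:ptas} allows every value and every size to be private, but its exponent grows with $1/\e$. Mechanism~\ref{alg:mono} needs single-parameter agents and public sizes. In return, it is fully polynomial for position auctions, which by Proposition~\ref{prp:mir} no maximal-in-range algorithm can be unless $\mathrm{P}=\mathrm{NP}$.

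\section{Conclusions}\label{sec:conclusion}

Position auctions with a capacity constraint have a deterministic truthful FPTAS, and the general matching problem has a deterministic truthful PTAS. We have not determined whether arbitrary ad-dependent CTRs admit a deterministic truthful FPTAS. By Corollary~\ref{cor:ctr}(a), this is now a purely algorithmic question. We also do not know whether Theorem~\ref{thm:main} extends to private sizes, or whether a deterministic truthful mechanism outside the maximal-in-range class can improve the exponent of Theorem~\ref{thm:ptas}. Finally, we made no attempt to optimize the polynomial in Theorem~\ref{thm:main}. Any faster deterministic FPTAS for position auctions can be used as the solver without a new proof of monotonicity.

\end{document}
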